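# An Elementary Proof of the Oracle Bound for Highest Density Prediction Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampson and Chan bounded the Hausdorff distance between the oracle prediction region in a heteroscedastic regression model and the region obtained from a kernel density estimate of the standardized residuals. This paper gives a short, self-contained proof of their bound. The only concentration tool is Markov's inequality for a binomial count, so no uniform convergence theorem for kernel estimators is imported. The argument removes two of the original hypotheses, the $\gamma$-exponent condition and a technical condition on the residual density. It also gives a finite-sample bound that allows a data-dependent bandwidth. The kernel is taken to be unimodal. The original proof relies on this without listing it, and an example shows that the bound is false if the shape of the kernel is unrestricted.

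## 1 Introduction

The problem studied here is how accurately the smallest prediction set for a response $Y$, given predictors $X$, can be recovered from data. The setting is the model

$$
Y=g(X)+\sigma(X)\epsilon, \tag{1}
$$

in which $\sigma>0$ and the error $\epsilon$ has density $f$ and is independent of $X$. Under (1), the smallest set with a given conditional coverage is a shifted and rescaled upper level set of $f$. The KDE-HPD method of Sampson and Chan (2024a) estimates this set. Their main result, Theorem 2 of that paper, gives the convergence rate of the estimate in Hausdorff distance. Our aim is to prove that result from first principles.

### 1.1 Motivation and Preview for the Proof

The hard step in the original proof is a uniform bound on the kernel estimator, which is quoted from a result based on Vapnik–Chervonenkis (VC) theory. Two further steps each rest on a dedicated hypothesis. Three observations replace these ingredients.

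First, the deviation of the empirical mass of an interval has a bound that is *affine* in the true mass of the interval. An affine bound can be integrated over the level sets of the kernel, so the uniform bound on the estimator follows in one line. Second, a Lipschitz density cannot pass quickly from one level to another. It therefore puts mass between any two nearby levels, and this pins down the estimated cutoff. Third, the estimator needs to be accurate only where it or $f$ exceeds half the cutoff. This is a bounded set, on which errors in location and scale are easy to control.

Section 1.2 reviews earlier arguments. Section 2 defines the regions, Section 3 states the results, and Section 4 concludes. The main proof is in Appendix A, and Appendix B treats the kernel condition.

### 1.2 Related Work

The closest work is the proof of Sampson and Chan (2024a, Appendix A). They condition on the training data and bound $\sup_z|\hat f(z)-f(z)|$ by combining their Assumption 12 with Theorem 2 of Jiang (2017). They then locate the estimated cutoff by comparing masses, using the $\gamma$-exponent condition, and enclose the estimated set between two level sets of $f$. The conditioning, the comparison of masses and the enclosure used below are their ideas.

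Jiang (2017) treats kernels that are non-increasing in $|u|$. He approximates the kernel by step functions and applies a VC relative deviation inequality, in the form given by Chaudhuri and Dasgupta (2010), to each step. We borrow the idea of slicing the kernel. Studying density estimators through the empirical mass of short intervals is older (Stute, 1982), as are bounds that are uniform in the bandwidth (Einmahl & Mason, 2005).

A more recent route to such bounds is that of Portier (2026). It also writes a function as an integral of indicators, and then uses a convexity lemma, symmetrization, and shatter coefficients of subgraphs. Our Lemma 1 is an inequality of the same type, and we do not claim that its content is new. On the line it needs none of those tools, because the quantile grid from the textbook proof of the Glivenko–Cantelli theorem is enough.

Level sets with an estimated cutoff are also analyzed by Samworth and Wand (2010), Cadre et al. (2013) and Lei et al. (2013). Conditional versions appear in Sampson and Chan (2024b) and Ohn (2026). These results concern the cutoff, coverage, or losses based on volume and mass.

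## 2 The Estimated Region

Fix $\alpha\in(0,1)$ and write $L(t)=\{z:f(z)>t\}$. As in the original paper, the true cutoff $\lambda$ is defined by $\int_{L(\lambda)}f=1-\alpha$ and is assumed to exist.

Let $\hat g$ and $\hat\sigma$ be fitted on training data. From calibration pairs $(Y_i,X_i)$, $i=1,\dots,n$, a kernel $K$ and a bandwidth $h>0$, form

$$
z_i=\frac{Y_i-\hat g(X_i)}{\hat\sigma(X_i)},\qquad \hat f(z)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{z_i-z}{h}\Big).
$$

The estimated cutoff $\hat\lambda$ is any number satisfying

$$
\int_{\{\hat f>\hat\lambda\}}\hat f\;\le\;1-\alpha\;\le\;\int_{\{\hat f\ge\hat\lambda\}}\hat f. \tag{2}
$$

This includes the original definition, in which the first inequality is an equality, and it remains meaningful when $\hat f$ has flat parts. With $\hat L=\{z:\hat f(z)>\hat\lambda\}$, the oracle region and its estimate are

$$
S(x)=g(x)+\sigma(x)L(\lambda),\qquad \hat S(x)=\hat g(x)+\hat\sigma(x)\hat L.
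$$

Throughout, $x$ ranges over the support of $X$. We write $d(z,A)=\inf_{y\in A}|z-y|$, and $d_H(A,B)=\max\{\sup_{z\in A}d(z,B),\ \sup_{z\in B}d(z,A)\}$ is the Hausdorff distance. KDE-HPD goes on to adjust the endpoints of $\hat S(x)$ conformally. That step enters neither the original bound nor ours.

## 3 Theoretical Guarantees

Call a function $\varphi\ge0$ *unimodal* if $\{\varphi>t\}$ is an interval, possibly empty, for every $t>0$.

**Assumption 1.** The calibration pairs are i.i.d. from (1) and independent of $(\hat g,\hat\sigma)$.

**Assumption 2.** $K$ is a bounded, unimodal probability density with $\int|u|K(u)\,du<\infty$.

**Assumption 3.** $f$ is Lipschitz with constant $\Lambda$.

**Assumption 4.** There are $\beta,\check C,\psi>0$ such that
$$
\check C\,d(z,L(t))^\beta\le t-f(z)\quad\text{whenever }\lambda-\psi<f(z)\le t\le\lambda+\psi .
$$

**Assumption 5.** $\sigma$ is bounded above and bounded away from zero. As $n\to\infty$, $h\to0$ and $\log n/(nh)\to0$. For deterministic $a_n,b_n\to0$, almost surely $\sup_x|\hat g(x)-g(x)|=O(a_n)$ and $\sup_x|\hat\sigma(x)-\sigma(x)|=O(b_n)$.

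**Remark:** Apart from unimodality, all of this is contained in the hypotheses of Theorem 2 of Sampson and Chan (2024a). Assumption 1 is their sampling scheme, and the rest of Assumption 2 follows from their Assumptions 2–4. Assumption 3 is their Assumption 6 with $\eta=1$. Assumption 4 follows from the lower bound in their Assumption 8, and Assumption 5 from their Assumptions 7, 10 and 11. Their Assumptions 9 and 12 are not needed.

Unimodality is missing from their printed list, but their proof requires it through Jiang's theorem. Appendix B shows that the statement is false under the printed list alone. It also extends our proof to kernels with several modes.

Define

$$
\Delta=\sup_x\frac{|\hat g(x)-g(x)|+|\hat\sigma(x)-\sigma(x)|}{\sigma(x)},\qquad \delta=\Delta+h+\sqrt{\frac{\log n}{nh}} .
$$

The next result is proved in Appendix A.

**Theorem 1.** *Under Assumptions 1–4 there are $c,C>0$, depending only on $f$, $\alpha$, $K$ and the constants in those assumptions, with the following property. For each $n\ge3$, with probability at least $1-2/n$,*

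$$
d_H\big(\hat S(x),S(x)\big)\le C\,\sigma(x)\,\big(\Delta+\delta^{1/\beta}\big)
$$

*for all $x$ and all $h>0$ for which $\delta\le c$.*

The original theorem follows directly.

**Theorem 2** (Sampson & Chan, 2024a). *Under Assumptions 1–5, for every $\varepsilon>0$ there is a constant $C$ such that, for all large $n$, with probability at least $1-2/n-\varepsilon$,*

$$
\sup_x d_H\big(\hat S(x),S(x)\big)<C\left\{a_n+b_n+\Big(h+\sqrt{\frac{\log n}{nh}}+a_n+b_n\Big)^{1/\beta}\right\}.
$$

*Proof.* By Assumption 5, the events $\{\Delta\le k(a_n+b_n)\text{ for all }n\ge k\}$ increase with $k$ to an event of probability one. Choose $k$ so that the probability is at least $1-\varepsilon$. On this event, $\delta\le c$ for all $n$ beyond a non-random index. Apply Theorem 1 and the upper bound on $\sigma$. ∎

**Remark:** Theorem 1 holds for all admissible $h$ on a single event, so the bandwidth may be chosen from the calibration data.

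## 4 Conclusion

The oracle bound for KDE-HPD follows from a binomial tail bound over $O(n^2)$ intervals and a deterministic comparison of level sets. The rate is the original one. The $\gamma$-exponent condition and the condition on the residual density can be deleted, since Lipschitz continuity supplies what the argument needs from each. A shape condition on the kernel should be stated explicitly.

## 5 References

Cadre, B., Pelletier, B., & Pudlo, P. (2013). Estimation of density level sets with a given probability content. *Journal of Nonparametric Statistics, 25*, 261–272.

Chaudhuri, K., & Dasgupta, S. (2010). Rates of convergence for the cluster tree. *Advances in Neural Information Processing Systems, 23*.

Einmahl, U., & Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Annals of Statistics, 33*, 1380–1403.

Jiang, H. (2017). Uniform convergence rates for kernel density estimation. *Proceedings of Machine Learning Research, 70*, 1694–1703.

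Lei, J., Robins, J., & Wasserman, L. (2013). Distribution-free prediction sets. *Journal of the American Statistical Association, 108*, 278–287.

Ohn, I. (2026). *Coverage and shape of conformal highest-density sets: A minimax theory.* arXiv:2611.11909.

Portier, F. (2026). *A uniform relative deviation inequality for VC-subgraph classes.* arXiv:2607.11719.

Sampson, M., & Chan, K.-S. (2024a). *Highest probability density conformal regions.* arXiv:2406.08366.

Sampson, M., & Chan, K.-S. (2024b). *Flexible conformal highest predictive conditional density sets.* arXiv:2406.18052.

Samworth, R. J., & Wand, M. P. (2010). Asymptotics and optimal bandwidth selection for highest density region estimation. *Annals of Statistics, 38*, 1767–1792.

Stute, W. (1982). The oscillation behavior of empirical processes. *Annals of Probability, 10*, 86–107.

## A Proof of Theorem 1

A Lipschitz density tends to zero at $\pm\infty$. Hence $M=\sup f$ is finite, and $f$ takes every value in $(0,M)$. Since $0<\alpha<1$, we have $0<\lambda<M$. For a measure $Q$, write $Q\varphi=\int\varphi\,dQ$.

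**Lemma 1.** *Let $Q_n$ be the empirical measure of $n\ge3$ independent draws from an atomless law $Q$ on $\mathbb R$, and put $\ell=(\log n)/n$. With probability at least $1-2/n$,*

$$
|Q_n\varphi-Q\varphi|\le s\,Q\varphi+\frac{7\ell}{s}\sup\varphi
$$

*for all $s\in(0,1]$ and all bounded unimodal $\varphi\ge0$.*

*Proof.* Cut $\mathbb R$ into $n$ intervals of $Q$-mass $1/n$, called cells. Let $J$ be a union of consecutive cells and put $p=Q(J)$. The count $N=nQ_n(J)$ is binomial, so for $|\theta|\le1$,

$$
E\,e^{\theta(N-np)}\le e^{np(e^\theta-1-\theta)}\le e^{np\theta^2}.
$$

By Markov's inequality with $\theta=\pm s$, the bound

$$
|Q_n(J)-Q(J)|\le sQ(J)+3\ell/s \tag{3}
$$

fails with probability at most $2n^{-3}$. Using the non-random $s\in(0,1]$ that minimizes the right side gives (3) for all $s$ at once. There are $n(n+1)/2$ nonempty sets $J$, so with probability at least $1-2/n$, (3) holds for all $J$ and $s$.

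For any interval $I$, at most two cells meet $I$ without lying inside it. Apply (3) to the union of the cells inside $I$ and to the union of the cells meeting $I$:

$$
(1-s)\{Q(I)-2/n\}-3\ell/s\le Q_n(I)\le(1+s)\{Q(I)+2/n\}+3\ell/s .
$$

Since $1/n\le\ell/s$, this gives

$$
|Q_n(I)-Q(I)|\le sQ(I)+7\ell/s. \tag{4}
$$

Take $I=\{\varphi>t\}$ and integrate over $0<t<\sup\varphi$. ∎

**Lemma 2.** *Let $f$ satisfy Assumption 3, let $\hat f$ be any probability density, and let $\hat\lambda$ satisfy (2). Suppose that, for some $D>0$,*

$$
|\hat f(z)-f(z)|\le D\quad\text{whenever }\max\{f(z),\hat f(z)\}>\lambda/2. \tag{5}
$$

*If $w:=(5\Lambda/\lambda^2+2)D<\min\{\lambda/2,\,M-\lambda\}$, then $|\hat\lambda-\lambda|\le w-D$ and*

$$
L(\lambda+w)\subseteq\hat L\subseteq L(\lambda-w).
$$

*Proof.* Put $\tau=w-2D=5\Lambda D/\lambda^2$. The function $f$ passes through all of $[\lambda-\tau,\lambda+\tau]$ at speed at most $\Lambda$. So each of the sets $\{\lambda-\tau<f\le\lambda\}$ and $\{\lambda<f\le\lambda+\tau\}$ has length at least $\tau/\Lambda$, and hence $f$-mass at least $(\lambda/2)(\tau/\Lambda)>2D/\lambda$.

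The set $L(\lambda/2)$ has length at most $2/\lambda$. By (5), replacing $f$ with $\hat f$ changes the mass of any part of it by at most $2D/\lambda$. Therefore

$$
\int_{L(\lambda+\tau)}\hat f<1-\alpha<\int_{L(\lambda-\tau)}\hat f .
$$

Comparing with (2), there are points $v\in L(\lambda-\tau)$ and $u\notin L(\lambda+\tau)$ with $\hat f(v)\le\hat\lambda\le\hat f(u)$. Applying (5) at $v$ gives $\hat\lambda>\lambda-\tau-D>\lambda/2$. So (5) also applies at $u$, and gives $\hat\lambda\le\lambda+\tau+D$. This proves $|\hat\lambda-\lambda|\le w-D$. Finally, (5) applies at every point of $L(\lambda+w)$ and of $\hat L$, which gives both inclusions. ∎

*Proof of Theorem 1.* Condition on $(\hat g,\hat\sigma)$. We will take $c\le1/2$, so we may assume $\Delta\le1/2$. The constants $C_1,C_2,C_3$ below depend only on $f$, $\Lambda$, $\alpha$ and $K$. Define

$$
B(x)=\frac{\hat\sigma(x)}{\sigma(x)},\qquad T_x(z)=\frac{\hat g(x)-g(x)}{\sigma(x)}+B(x)z,
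$$

so that

$$
|B(x)-1|\le\Delta,\qquad |T_x(z)-z|\le\Delta(1+|z|). \tag{6}
$$

Since $T_{X_i}(z_i)=\epsilon_i$, the residuals are i.i.d. with density $q(z)=E[B(X)f(T_X(z))]$. This density is at most $2M$ and is $3\Lambda$-Lipschitz.

Work on the event of Lemma 1 for the residuals, and let $h$ satisfy $\delta\le c$. Take $\varphi(y)=h^{-1}K((y-z)/h)$ and $s=\sqrt{\ell/h}\le1$. Then $Q_n\varphi=\hat f(z)$ and $Q\varphi=\int K(u)q(z+hu)\,du$, so for every $z$,

$$
|\hat f(z)-q(z)|\le(2M+7\sup K)\,s+3\Lambda h\int|u|K(u)\,du\le C_1\delta. \tag{7}
$$

To verify (5), choose $R$ with $f\le\lambda/8$ outside $[-R,R]$, and require $C_1c\le\lambda/4$.

- If $|z|>2R+1$, then (6) gives $|T_x(z)|>R$ for all $x$. So $q(z)\le\lambda/4$, and neither $f(z)$ nor $\hat f(z)$ exceeds $\lambda/2$.
- If $|z|\le2R+1$, then (6) gives $|q(z)-f(z)|\le M\Delta+\Lambda(2R+2)\Delta$.

Together with (7), this proves (5) with $D=C_2\delta$, and then $w=C_3\delta$ in Lemma 2.

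Require also $C_3c<\min\{\lambda/2,\,M-\lambda,\,\psi\}$. By Lemma 2, both $\hat L$ and $L(\lambda)$ contain $L(\lambda+w)$ and are contained in $L(\lambda-w)$. By Assumption 4 with $t=\lambda+w$, every point of $L(\lambda-w)$ is within $(2w/\check C)^{1/\beta}$ of $L(\lambda+w)$. Hence $d_H(\hat L,L(\lambda))\le(2w/\check C)^{1/\beta}$.

Finally, $\hat S(x)=g(x)+\sigma(x)T_x(\hat L)$. Since $\hat L\subseteq[-R,R]$, (6) shows that $T_x$ moves each point of $\hat L$ by at most $(1+R)\Delta$. Thus

$$
d_H\big(\hat S(x),S(x)\big)=\sigma(x)\,d_H\big(T_x(\hat L),L(\lambda)\big)\le\sigma(x)\Big\{(1+R)\Delta+(2C_3\delta/\check C)^{1/\beta}\Big\}.
$$

This holds with conditional probability at least $1-2/n$, and hence with the same unconditional probability. ∎

## B The Condition on the Kernel

This appendix is not needed for Theorems 1 and 2.

*Kernels with several modes.* Suppose $\{K>t\}$ is a union of $m(t)$ disjoint intervals, with $V=\int_0^\infty m(t)\,dt<\infty$. Summing (4) over these intervals before integrating gives (7) with $V$ in place of $\sup K$, and the rest of the proof is unchanged. Both theorems therefore hold with $V<\infty$ in place of unimodality. This condition is met by every bounded kernel with finitely many monotone pieces.

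*Some shape condition is necessary.* The printed hypotheses of Sampson and Chan (2024a) ask only that $K$ be a symmetric probability density with its maximum at zero, integrable powers and exponentially decaying tails. Let $\phi$ be the standard normal density. Let $G$ be a symmetric dense $G_\delta$ set of Lebesgue measure zero, such as the Liouville numbers. The kernel

$$
K(u)=\begin{cases}\phi(u/2),&u\in G,\\ \phi(u),&u\notin G\end{cases}
$$

has all of these properties. Take $f=\phi$, $\hat g=g=0$, $\hat\sigma=\sigma=1$, $a_n=b_n=1/n$ and $h=n^{-1/3}$. The remaining printed hypotheses hold as well, with $\eta=\beta=\gamma=1$, because $\phi'$ is bounded and is nonzero at the endpoints of $L(\lambda)$.

Let $p_h$ be the estimator with kernel $\phi$ and bandwidth $h$. Then $\hat f=p_h$ almost everywhere, so the two have the same cutoff $\hat\lambda$. On the set $\bigcap_{i\le n}(z_i-hG)$, which is dense by Baire's theorem, we have instead $\hat f=2p_{2h}$.

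Apply (7) and Lemma 2 with the kernel $\phi$, noting that $q=f$ here. With probability at least $1-2/n$, both $|\hat\lambda-\lambda|$ and $\sup_z|p_{2h}(z)-f(z)|$ are bounded by a deterministic sequence tending to zero. On this event, for large $n$, we have $2p_{2h}>\hat\lambda$ throughout the open interval $\{z>0:2\lambda/3<f(z)<3\lambda/4\}$. So $\hat L$ meets this interval, which lies at a fixed positive distance from $L(\lambda)$. Hence $d_H(\hat S(x),S(x))$ stays bounded away from zero with probability tending to one, while the claimed bound tends to zero.
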